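# A CENTRAL LIMIT THEOREM FOR THE LIKELIHOOD RATIO IN CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F^0\subset\mathscr F$ be convex classes of densities, and let $T_n$ be the log-likelihood ratio statistic for $\mathscr F^0$ against $\mathscr F$, based on $n$ independent observations from $f_0\in\mathscr F^0$. Let $\delta_n\to0$ be a Hellinger rate given by the usual bound on the empirical process, with $n\delta_n^2\to\infty$. Suppose that two conditions of Lindeberg type hold, and that the two fitted log-densities differ by the order $\delta_n$ in root mean square. We show that $T_n$ is then asymptotically normal, with centring and squared scale of order $n\delta_n^2$. No representation of the estimators is needed. For a simple hypothesis, the conditions hold if Hellinger convergence to $f_0>0$ forces uniform convergence of $f/f_0$, and the entropy with bracketing and the local entropy at $f_0$ are both of order $\delta^{-p}$, $0<p<2$. Under positivity and interior point assumptions, we treat Sobolev classes, a convolution model, and interval censoring with two inspection times. An example shows that convexity and bounded likelihood ratios do not suffice.

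*Key words and phrases.* Central limit theorem, convex model, empirical process, entropy, Hellinger distance, interval censoring, likelihood ratio.

**1. Introduction.** This paper concerns the limiting distribution of nonparametric likelihood ratios. Van de Geer (1993) showed how a rate $\delta_n$ for the maximum likelihood estimator (MLE) in a convex class follows from the entropy of the class. For monotone densities, her method recovers the order of magnitude in a central limit theorem of Groeneboom and Pyke (1983), but it gives no limit law. We shall see that convexity leads to limit laws as well. Under Lindeberg and nondegeneracy conditions, the log-likelihood ratio is asymptotically normal, and $n\delta_n^2$ plays the part of the degrees of freedom in the theorem of Wilks (1938).

Let $\mathscr F$ be a convex class of densities with respect to a σ-finite measure $\mu$. Let $X_1,\dots,X_n$ be independent with density $f_0\in\mathscr F$, distribution $P_0$ and empirical distribution $P_n$. We write $Pg=\int g\,dP$,

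$$h^2(f,f')=\tfrac12\int(\sqrt f-\sqrt{f'})^2\,d\mu,\qquad \mathscr F(\delta)=\{f\in\mathscr F:h(f,f_0)\le\delta\},$$

and

$$\ell_f=\log(f/f_0),\qquad L(f)=\sum_{j=1}^n\ell_f(X_j),\qquad \Lambda=\Lambda_n(\mathscr F)=\max_{f\in\mathscr F}L(f).$$

For a convex subclass $\mathscr F^0$ containing $f_0$, the statistic of interest is

$$T_n=\Lambda_n(\mathscr F)-\Lambda_n(\mathscr F^0).$$

The choice $\mathscr F^0=\{f_0\}$ corresponds to a simple hypothesis. We assume that on these classes, and on their intersections with Hellinger balls, the maximum is attained by a measurable estimator that is symmetric in the observations. We also assume that suprema, and selections of near-maximizers, are measurable. In the examples, the maxima exist by compactness.

Our starting point is the effect of deleting one observation. Let $\hat f$ be the MLE, and let $\hat f^{(j)}$ and $\Lambda^{(j)}$ be the MLE and the maximum computed without $X_j$. Define

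$$u_j=\ell_{\hat f}(X_j),\qquad d_j=\Lambda-\Lambda^{(j)},\qquad \lambda_j=1-\hat f^{(j)}(X_j)/\hat f(X_j),$$

and $\phi(t)=e^t-1-t\ge0$.

LEMMA 1.1. *For all $f\in\mathscr F$,*

$$\sum_j\frac{f(X_j)}{\hat f(X_j)}\le n,\qquad \sum_j\phi\big(\ell_f(X_j)-u_j\big)\le\Lambda-L(f).\tag{1.1}$$

*Moreover, for every $j$,*

$$0\le u_j-d_j\le\lambda_j\le1,\qquad \sum_{i\ne j}\phi\big(\ell_{\hat f^{(j)}}(X_i)-u_i\big)\le1.\tag{1.2}$$

PROOF. The first inequality is the familiar condition that the derivative of $L$ at $\hat f$, in the direction of $f$, is not positive [see, e.g., Lindsay (1983)]. The second is a rearrangement of it. Now take $f=\hat f^{(j)}$ and $t_i=\ell_f(X_i)-u_i$. Then $\sum_{i\ne j}t_i=u_j-d_j\ge0$, and

$$u_j-d_j+\sum_{i\ne j}\phi(t_i)=\sum_{i\ne j}(e^{t_i}-1)\le1-e^{t_j}=\lambda_j.\qquad\square$$

Thus, when the leverages $\lambda_j$ are small, the influence of $X_j$ on $\Lambda$ is nearly the fitted value $u_j$. A martingale decomposition then reduces asymptotic normality to one property: the inner product of the fitted vectors from two partly identical samples must be concentrated. This inner product is approximately a difference quotient of the maximum of a perturbed likelihood, because (1.1) keeps near-maximizers close to the MLE. The perturbed maximum is the supremum of a sum of independent terms, and so it is concentrated. At no point do we need to know what the MLE looks like.

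Earlier results are of several kinds. When the normalized scores form a Donsker class, $T_n$ is tight and its limit is a functional of a Gaussian process; see Liu and Shao (2003) and, for star-shaped models, Zhang and Volgushev (2025). We are concerned with the case where $T_n$ diverges. There, normal limits are known for statistics built from smoothed estimators [Fan, Zhang and Zhang (2001), Groeneboom (2012)]. They are also known for global errors of isotonic estimators, through their representation as slopes of a convex minorant [Groeneboom and Pyke (1983), Durot (2007), Lopuhaä and Musta (2019)]. For general bounded contrasts, Boucheron and Massart (2011) prove concentration, but no limit law.

The closest work is that of Goldstein, Nourdin and Peccati (2017) and Han, Sen and Shen (2022). They obtain normal approximations for convex constraints in the Gaussian sequence model, using Gaussian integration by parts. With i.i.d. observations something else can happen: the likelihood may fit single observations, and then the limit need not be normal (Example 3.2).

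Several devices are borrowed. Mixing the estimator with $f_0$ goes back to Pfanzagl (1988) and van de Geer (1993). The use of partly resampled data in Stein's method is due to Chatterjee (2008). Chatterjee (2014) derives concentration of an optimizer's error from that of an optimal value, and coupling two copies of a system through their overlap is customary in the theory of spin glasses.

Section 2 contains the central limit theorem for classes with small leverages. In Section 3, its assumptions are deduced from conditions on the empirical process; Theorem 3.1 is the main result. Section 4 deals with nondegeneracy and gives a version in terms of entropy, with two examples. Section 5 treats interval censoring with two inspection times, where the likelihood ratios are unbounded. The norming constants depend on $f_0$. We determine their order, not their exact values.

**2. A central limit theorem for stable classes.** In this section and the next, $f_0$ and the classes may depend on $n$. The letters $C$ and $c$ denote positive constants that do not depend on $n$, and inequalities involving them are meant for large $n$. Let $D=D_n$ satisfy $D\to\infty$ and $D/n\to0$. We call a convex class $\mathscr F\ni f_0$ *stable* if

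$$\sup_{f\in\mathscr F}nh^2(f,f_0)=O(D),\qquad E\Lambda=O(D),\tag{S1}$$

$$\lim_{M\to\infty}\limsup_{n\to\infty}\frac1D\,E\sum_ju_j^2\mathbf 1\{u_j>M\}=0,\tag{S2}$$

$$E\sum_j\lambda_j^2=o(D).\tag{S3}$$

We use two forms of the Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1]. If $Y$ is a square integrable function of independent variables, then $\operatorname{var}Y\le\sum_jE(Y-Y^{(j)})^2$ for any $Y^{(j)}$ not depending on the $j$th variable. Also $\operatorname{var}Y\le\sum_jE(Y-Y_j)_+^2$, where $Y_j$ is obtained by resampling the $j$th variable.

For $M\ge1$, let $\tau(x)=\max(-M,\min(x,M))$ and $a_j=\tau(u_j)$. We write $\eta_M$ for any nonnegative quantity with $\lim_M\limsup_n\eta_M=0$. For $0<\gamma<1$, let $f_{[\gamma]}=(1-\gamma)f+\gamma f_0$. Finally, let $\bar d_j=E(d_j\mid X_i,\ i\ne j)$.

LEMMA 2.1. *Let $\mathscr F$ be stable and $f\in\mathscr F$. Then:*

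(i) $\sum_j\big(\tau(\ell_f(X_j))-a_j\big)^2\le C_M(\Lambda-L(f))$;

(ii) $L(f_{[\gamma]})\ge(1-\gamma)L(f)$, $\ P_0\ell_{f_{[\gamma]}}^2+|P_0\ell_{f_{[\gamma]}}|\le C_\gamma D/n$ *and* $|P_0\tau(\ell_f)|\le C_MD/n$;

(iii) $nE(u_j^2+d_j^2)=O(D)$ *and* $nE\big[(u_j-a_j)^2+(d_j-a_j)^2\big]\le\eta_MD$;

(iv) $nE\bar d_j^{\,2}=o(D)$.

PROOF. Part (i) follows from (1.1), because $\min(t^2,4M^2)\le C_M\phi(t)$.

The first statement in (ii) is concavity. For the others, put $x=\sqrt{f/f_0}-1$, so that $P_0x=-h^2(f,f_0)$ and $P_0x^2\le2h^2(f,f_0)$. We have $|\tau(\ell_f)-2x|\le C_Mx^2$. If $f\ge\gamma f_0$, we also have $\ell_f^2+|\ell_f-2x|\le C_\gamma x^2$, and this applies to $f_{[\gamma]}\in\mathscr F$.

For (iii), take $f=f_0$ in (1.1) to get

$$\sum_j\phi(-u_j)\le\Lambda.\tag{2.1}$$

The ratio $u^2/\phi(-u)$ is bounded on $(-\infty,M]$ and tends to zero as $u\to-\infty$. So (S1) and (S2) give the statements on $u_j$. Those on $d_j$ follow from (1.2) and (S3).

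For (iv), let $a_j^-=\tau(\ell_{\hat f^{(j)}}(X_j))=\tau(u_j+\log(1-\lambda_j))$. Then $|a_j-a_j^-|\le C_M\lambda_j$. By (ii), the conditional mean of $a_j^-$ given the other observations is at most $C_MD/n$ in absolute value. Hence $nE\bar d_j^{\,2}\le\eta_MD+C_MD^2/n$, and $M$ is arbitrary. □

In particular, $\operatorname{var}\Lambda=O(D)$. Now let $S=(X_1,\dots,X_n)$, and let $S^k=(X_1',\dots,X_n')$ be obtained by keeping $X_1,\dots,X_k$ and resampling the other observations. The next lemma is the central step.

LEMMA 2.2. *Let $a_j$ be computed from $S$ in a stable class $\mathscr F$, and $a_j'$ from $S^k$ in a stable class $\mathscr F'$. Put $O_k=\sum_{j\le k}a_ja_j'$. Then for fixed $M$,*

$$\max_{1\le k\le n}E|O_k-EO_k|=o(D).$$

PROOF. Constants may depend on $M$, but not on $k$. Primes refer to $S^k$ and $\mathscr F'$. Put $Z=\Lambda+\Lambda'$. For a pair $(f,f')\in\mathscr F\times\mathscr F'$, define

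$$y=Z-L(f)-L'(f')\ge0,\qquad O(f,f')=\sum_{j\le k}\tau(\ell_f(X_j))\,\tau(\ell_{f'}(X_j)).$$

Lemma 2.1(i) with $f=f_0$ gives $\sum a_j^2+\sum a_j'^2\le CZ$. A second application, with the Cauchy–Schwarz inequality, gives

$$|O(f,f')-O_k|\le C\big(\sqrt{yZ}+y\big).$$

Let $\Psi(f,f')=L(f)+L'(f')+\beta O(f,f')$. For all small fixed $\beta>0$, and all pairs with $y<\infty$, we obtain

$$\big|\Psi(f,f')-(Z-y+\beta O_k)\big|\le y/2+C\beta^2Z,\tag{2.2}$$

with $C$ free of $\beta$.

Take $\gamma=\beta^2$, and let $Y$ be the supremum of $\Psi$ over pairs of the form $(f_{[\gamma]},f'_{[\gamma]})$. The pair formed from the two MLE's has $y\le\gamma Z$. Therefore (2.2) yields

$$|Y-Z-\beta O_k|\le C\beta^2Z.\tag{2.3}$$

We show that $\operatorname{var}Y=O(D)$ for fixed $\beta$. Choose a pair that comes within $1/n$ of the supremum, and call its log-likelihood ratios $\ell$ and $\ell'$. By (2.2) and (2.3), it has $y\le C(Z+1)$. Now $\Psi$ is a sum of $n$ terms. The $j$th depends only on $(X_j,X_j')$, and is bounded in absolute value by $(1+M)(|\ell(X_j)|+|\ell'(X_j')|)$. The second form of the Efron–Stein inequality gives

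$$\operatorname{var}Y\le C+C\,E\Big[\sum_j\ell^2(X_j)+\sum_j\ell'^2(X_j')+nP_0\ell^2+nP_0\ell'^2\Big].$$

The last two terms are $O(D)$ by Lemma 2.1(ii). For the first, let $t_j=\ell(X_j)-u_j$. If $\ell(X_j)\ge0$, then $\ell^2(X_j)\le2u_j^2+4\phi(t_j)$. Otherwise $\log\gamma\le\ell(X_j)<0$, and

$$\ell^2(X_j)\le C_\gamma\tau^2(\ell(X_j))\le C_\gamma\big(u_j^2+\phi(t_j)\big).$$

By (1.1), $\sum\ell^2(X_j)\le C_\gamma(\sum u_j^2+y)$, which has expectation $O(D)$. The second term is treated in the same way.

Since also $\operatorname{var}Z=O(D)$, (2.3) implies

$$\beta E|O_k-EO_k|\le C\beta^2D+C_\beta\sqrt D.$$

Divide by $\beta D$, let $n\to\infty$, and then let $\beta\to0$. □

In the following theorem, the superscripts 1 and 0 indicate the class.

THEOREM 2.3. *Let $\mathscr F^0\subset\mathscr F^1$ be stable classes, and put*

$$T=\Lambda^1-\Lambda^0,\qquad\sigma^2=\operatorname{var}T,\qquad V=E\sum_j(u_j^1-u_j^0)^2.$$

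*Then $\sigma^2=O(D)$, and $\liminf\sigma^2/D>0$ if and only if $\liminf V/D>0$. In that case $ET\asymp\sigma^2\asymp D$, and*

$$(T-ET)/\sigma\to_{\rm Law}N(0,1).$$

PROOF. Write $\Delta_j=d_j^1-d_j^0$, $\bar\Delta_j=\bar d_j^1-\bar d_j^0$ and $\alpha_j=a_j^1-a_j^0$. Note that $T-\Delta_j$ does not depend on $X_j$. Hence

$$\sigma^2\le\sum_jE\Delta_j^2\le2V+o(D)=O(D).\tag{2.4}$$

Let $E_k$ denote conditional expectation given $X_1,\dots,X_k$, and let

$$\xi_k=E_kT-E_{k-1}T=E_k(\Delta_k-\bar\Delta_k).$$

Then $T-ET=\sum\xi_k$, and $\xi_k$ is orthogonal to every function of the observations other than $X_k$. In particular $E\xi_k\Delta_k=E\xi_k^2$, and these numbers add up to $\sigma^2$.

Define $R_k=\sum_{j\le k}\alpha_j(S)\alpha_j(S^k)$. Let $G$ be a symmetric function of $S$ with $|G|\le1$. Since $E_k\alpha_k=E(\alpha_k(S^k)\mid S)$, symmetry in the first $k$ observations gives $E[G\alpha_kE_k\alpha_k]=k^{-1}E[GR_k]$. By Lemma 2.1(iii) and (iv), we may replace $\Delta_k$ by $\alpha_k$ and $\xi_k$ by $E_k\alpha_k$, with the result that

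$$\big|E[G\xi_k\Delta_k]-k^{-1}E[GR_k]\big|\le\eta_MD/n,\tag{2.5}$$

uniformly in $k$ and $G$.

*The limit law.* Let $W=(T-ET)/\sqrt D$, $G=e^{itW}$ and $\Phi_n(t)=EG$. The variable $Ge^{-it\Delta_k/\sqrt D}$ does not depend on $X_k$. Therefore

$$E[WG]=\frac1{\sqrt D}\sum_kE\Big[\xi_kG\big(1-e^{-it\Delta_k/\sqrt D}\big)\Big]=\frac{it}D\sum_kE[G\xi_k\Delta_k]+r_n(t),$$

where, for bounded $t$,

$$|r_n(t)|\le\frac{C\sigma}D\Big(\sum_kE\big[\Delta_k^2\min(1,\Delta_k^2/D)\big]\Big)^{1/2}.$$

If $|\Delta_k|>4M$, then $|\Delta_k|\le2|\Delta_k-\alpha_k|$. So the last sum is at most $C_M+\eta_MD$, and $r_n(t)\to0$.

By (2.5), applied to $G$ and to the constant 1,

$$\Big|\sum_kE[G\xi_k\Delta_k]-\sigma^2\Phi_n(t)\Big|\le\eta_MD+\sum_kk^{-1}E|R_k-ER_k|.$$

Since $E|R_k|\le CkD/n$, the terms with $k\le sn$ contribute at most $CsD$. For fixed $s>0$ and $M$, the other terms contribute $o(D)$, by Lemma 2.2 applied to the four pairs of classes. So the left-hand side is $o(D)$. We have found that

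$$\Phi_n'(t)=iE[WG]=-t(\sigma^2/D)\Phi_n(t)+o(1),$$

uniformly for bounded $t$. Hence $\Phi_n(t)=\exp[-t^2\sigma^2/(2D)]+o(1)$, uniformly for bounded $t$. This is the asserted limit law if $\liminf\sigma^2/D>0$.

*The variance.* In view of (2.4), we only have to bound $\sigma^2$ from below when $V\ge cD$. Let $0<s\le1/2$ and $k\ge(1-s)n$. In either class, let $\tilde f=\hat f'_{[\gamma]}$, with $\hat f'$ the MLE from $S^k$. Lemma 2.1(ii) gives $\Lambda'-L'(\tilde f)\le\gamma\Lambda'$ and

$$EL(\tilde f)=\frac knEL'(\tilde f)+(n-k)EP_0\ell_{\tilde f}\ge(1-s)(1-\gamma)E\Lambda-sC_\gamma D.$$

Apply Lemma 2.1(i) to $\tilde f$ in both samples. We get

$$E\sum_{j\le k}(a_j-a_j')^2\le C_M(\gamma+sC_\gamma)D.$$

Furthermore,

$$k^{-1}ER_k=E\alpha_1^2-\tfrac12E\big(\alpha_1(S)-\alpha_1(S^k)\big)^2,\qquad nE\alpha_1^2\ge V-\eta_MD.$$

So (2.5) with $G=1$ shows that

$$nE\xi_k^2\ge V-\eta_MD-C_M(\gamma+sC_\gamma)D.$$

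Choose first $M$, then $\gamma$ and then $s$ such that the right-hand side is at least $V/2$. Summation over $k\ge(1-s)n$ gives $\sigma^2\ge sV/2$.

Finally, Lemma 2.1(i), applied in $\mathscr F^1$ to the MLE over $\mathscr F^0$, gives $\sum\alpha_j^2\le C_MT$. Thus $cD\le ET\le E\Lambda^1=O(D)$. □

**3. Conditions on the empirical process.** We return to an arbitrary convex class $\mathscr F$, and use the bounded transformation

$$g_f=\frac{f-f_0}{f+f_0}=\tanh(\ell_f/2).$$

It is concave in $f$. From $-P_0g_f=\frac12\int(f-f_0)^2/(f+f_0)\,d\mu$, we get

$$h^2(f,f_0)\le-P_0g_f\le2h^2(f,f_0),\qquad P_0g_f^2\le4h^2(f,f_0).\tag{3.1}$$

Let $\chi_\varepsilon(x)=\operatorname{sgn}(x)(|x|-\varepsilon)_+$. Let $\delta_n\to0$ be such that $D=n\delta_n^2\to\infty$. In the following conditions, the suprema are over $f\in\mathscr F(\delta_n)$:

$$E\sup|(P_n-P_0)g_f|\le\delta_n^2/2,\tag{A1}$$

$$E\sup|(P_n-P_0)\chi_\varepsilon(g_f)|=o(\delta_n^2)\quad\text{for all }\varepsilon>0,\tag{A2}$$

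$$\lim_{M\to\infty}\limsup_{n\to\infty}\delta_n^{-2}\,E\sup P_n\big(\ell_f^2\mathbf 1\{\ell_f>M\}\big)=0.\tag{A3}$$

Condition (A1) is the usual one for the rate $\delta_n$. The other two are of Lindeberg type. In particular, (A2) says that the fluctuations come mainly from points where $f/f_0$ is close to 1. Both are trivially true if $f/f_0\to1$ uniformly in $x$ and in $f\in\mathscr F(\delta_n)$.

THEOREM 3.1. *Let $\mathscr F^0\subset\mathscr F$ be convex, $f_0\in\mathscr F^0$, and assume* (A1)–(A3).

(i) *On an event $\mathscr E_n$ of probability at least $1-e^{-cD}$, every MLE over $\mathscr F$ or $\mathscr F^0$ lies in $\mathscr F(\delta_n)$.*

(ii) *The classes $\mathscr F(\delta_n)$ and $\mathscr F^0(\delta_n)$ are stable.*

(iii) *Let $T$, $\sigma$ and $V$ be as in Theorem 2.3 for these two classes. If $\liminf V/D>0$, then $ET\asymp\sigma^2\asymp n\delta_n^2$, and*

$$(T_n-ET)/\sigma\to_{\rm Law}N(0,1).$$

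*If in addition $D/\log n\to\infty$ and $E\Lambda_n^4(\mathscr F)\le n^C$, the same holds with $ET$ and $\sigma^2$ replaced by the mean and variance of $T_n$.*

PROOF. (i) Let $\mathscr E_n$ be the event that $(P_n-P_0)g_f<\delta_n^2$ for all $f\in\mathscr F(\delta_n)$. Talagrand's inequality [Boucheron, Lugosi and Massart (2013), Chapter 12] states that if $|g|\le1$ and $P_0g^2\le v$ for all $g$ in a class, then $Y=\sup_gn(P_n-P_0)g$ satisfies

$$\operatorname{Prob}(Y\ge EY+x)\le\exp[-cx^2/(nv+EY+x)].$$

By (A1) and (3.1), $\operatorname{Prob}(\mathscr E_n^c)\le e^{-cD}$.

An MLE $\hat f$ has $P_ng_{\hat f}\ge\frac12P_n(1-f_0/\hat f)\ge0$, by (1.1). If $h(\hat f,f_0)>\delta_n$, some $f$ on the segment from $f_0$ to $\hat f$ has $h(f,f_0)=\delta_n$. Concavity gives $P_ng_f\ge0$, so that $(P_n-P_0)g_f\ge\delta_n^2$. This is impossible on $\mathscr E_n$.

(ii) The conditions pass to subclasses, so it is enough to consider $\mathscr F(\delta_n)$. All estimators now refer to this class. Clearly (A3) implies (S2).

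Put $z_j=g_{\hat f}(X_j)$. By (A1) and (3.1), $E\sum z_j\le D/2$. The symmetrization, contraction and desymmetrization inequalities [Boucheron, Lugosi and Massart (2013), Chapter 11] give

$$E\sup|(P_n-P_0)g_f^2|\le C\,E\sup|(P_n-P_0)g_f|+Cn^{-1/2}\sup|P_0g_f|\le C\delta_n^2.$$

Hence $E\sum z_j^2=O(D)$. Since $u_j\le2z_j+C_Mz_j^2+u_j^2\mathbf 1\{u_j>M\}$, we obtain (S1).

For (S3), put $z_j^-=g_{\hat f^{(j)}}(X_j)\le z_j$. If $|u_j|\le M$, then $\lambda_j\le C_M(z_j-z_j^-)$. For $M>1$, (2.1) shows that at most $\Lambda/(M-1)$ indices have $|u_j|>M$. Also,

$$(z_j-z_j^-)^2\le2\varepsilon(z_j-z_j^-)+2\big(\chi_\varepsilon(z_j)-\chi_\varepsilon(z_j^-)\big).$$

Because $\hat f^{(j)}$ is independent of $X_j$, (3.1) gives $E\sum(z_j-z_j^-)\le3D$. Thus

$$E\sum_j\lambda_j^2\le\frac{CD}{M-1}+C_M\varepsilon D+C_M\,E\sum_j\big(\chi_\varepsilon(z_j)-\chi_\varepsilon(z_j^-)\big),\tag{3.2}$$

and it suffices to prove that the last expectation is $o(D)$.

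Write $g=g_{\hat f^{(n)}}$. By symmetry and (A2),

$$E\sum_j\chi_\varepsilon(z_j^-)=nEP_0\chi_\varepsilon(g)=E\sum_j\chi_\varepsilon(g(X_j))+o(D).$$

The differences $v_j=|z_j-g(X_j)|$ satisfy $\sum_jv_j^2\le C$, by (1.2) and $v_n\le2$. Moreover, $\chi_\varepsilon(z_j)=\chi_\varepsilon(g(X_j))=0$ unless $|z_j|+v_j>\varepsilon$. Therefore

$$\sum_j|\chi_\varepsilon(z_j)-\chi_\varepsilon(g(X_j))|\le\frac1\varepsilon\sum_jv_j(|z_j|+v_j)\le\frac C\varepsilon\Big(1+\Big(\sum_jz_j^2\Big)^{1/2}\Big).$$

The expectation is $O(\sqrt D)$. In (3.2), let $n\to\infty$, then $\varepsilon\to0$, and then $M\to\infty$.

(iii) On $\mathscr E_n$ we have $T_n=T$, so Theorem 2.3 applies. Both variables lie in $[0,\Lambda_n(\mathscr F)]$. Under the additional assumptions, the Cauchy–Schwarz inequality thus gives $E(T_n-T)^2\to0$. □

EXAMPLE 3.2. Condition (A2) cannot be omitted. Let $f_0=1$ on $[0,1]$ and $m=\lfloor\sqrt n\rfloor$. Divide $B=[0,m/n]$ into cells of length $n^{-3}$. Let $\mathscr F$ consist of the densities $1+w-\int w$, where $w$ is constant on the cells and zero outside $B$, with $0\le w\le1$ and $\int w\le mn^{-3}$.

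This class is convex, and its members lie between $1/2$ and 2, so (A3) holds. We have $|g_f|\le1/3$ on $B$ and $|g_f|\le n^{-2}$ elsewhere, so (A1) holds with $n\delta_n^2=2m$.

Let $N$ be the number of observations in $B$. With probability tending to 1, they fall in different cells, and then

$$\Lambda_n=N\log\big(1+\min(1,m/N)\big)+o(1).$$

For $\mathscr F^0=\{f_0\}$ we have $V\asymp m$, but

$$(\Lambda_n-m\log2)/\sqrt m\to_{\rm Law}Z\log2-\tfrac12\max(Z,0),$$

with $Z$ standard normal. By convergence of types, no other norming gives a nondegenerate normal limit.

**4. Nondegeneracy and entropy.** It remains to verify that $V$ is of order $D$. This can be done without studying the estimators, by exhibiting a direction in which the likelihood increases steeply at $f_0$. Let $u_j^1$ and $u_j^0$ be the fitted values in $\mathscr F(\delta_n)$ and $\mathscr F^0(\delta_n)$. Define $\psi(u)=\max(1-e^{-u},-1)$. This function has Lipschitz constant 2, and $\psi(0)=0$.

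LEMMA 4.1. *Assume* (A1)–(A3) *and $D/\log n\to\infty$. Suppose that for every $K$ there is a data-dependent $f\in\mathscr F$ such that $b=f/f_0-1$ satisfies $|b|\le1$, $E\sum b^2(X_j)=O(D)$ and, for large $n$,*

$$E\sum_jb(X_j)\big(1-\psi(u_j^0)\big)\ge KD.$$

*Then $\liminf V/D>0$.*

PROOF. On $\mathscr E_n$, the MLE over $\mathscr F(\delta_n)$ is an MLE over $\mathscr F$. So (1.1) gives

$$\sum_jb(X_j)e^{-u_j^1}\le\sum_j(1-e^{-u_j^1})\le\Lambda^1.$$

We have $0\le e^{-u}-(1-\psi(u))=(e^{-u}-2)_+\le2\phi(-u)$. By (2.1), $\sum b(X_j)(1-\psi(u_j^1))$ is therefore at most $3\Lambda^1$ on $\mathscr E_n$. It is at most $2n$ everywhere. Hence

$$KD\le3E\Lambda^1+2ne^{-cD}+2\Big(V\,E\sum_jb^2(X_j)\Big)^{1/2}.$$

Take $K>3\limsup E\Lambda^1/D$. □

Let $\mathscr H^B(s,\mathscr G)$ be the $s$-entropy with bracketing of $\mathscr G$ in $L_2(P_0)$. If $|g|\le1$ and $P_0g^2<\delta^2$ for all $g\in\mathscr G$, then [van der Vaart and Wellner (1996), Lemma 3.4.2]

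$$E\sup_{g\in\mathscr G}|(P_n-P_0)g|\le C\Big(\frac J{\sqrt n}+\frac{J^2}{n\delta^2}\Big),\qquad J=\int_0^\delta\sqrt{1+\mathscr H^B(s,\mathscr G)}\,ds.\tag{4.1}$$

THEOREM 4.2. *Let $\mathscr F$ be a fixed convex class containing $f_0>0$, and let $0<p<2$. Suppose that:*

(a) $\sup_{f\in\mathscr F(\delta)}\|f/f_0-1\|_\infty\to0$ *as* $\delta\to0$;

(b) $\mathscr H^B(s,\{f/f_0:f\in\mathscr F(\delta_0)\})\le Cs^{-p}$ *for some $\delta_0>0$ and all $s>0$;*

(c) *for all small $\delta$, the ball $\mathscr F(\delta)$ contains at least $\exp(c\delta^{-p})$ densities with mutual Hellinger distances at least $c\delta$.*

*Let $\mathscr F^0$ be $\{f_0\}$, or any convex subclass containing $f_0$ that satisfies* (b) *with a smaller exponent. Then there are constants $m_n$ and $\sigma_n$ with*

$$(T_n-m_n)/\sigma_n\to_{\rm Law}N(0,1),\qquad m_n\asymp\sigma_n^2\asymp n^{p/(2+p)}.$$

*If $f/f_0$ is uniformly bounded over $\mathscr F$, one may take $m_n=ET_n$ and $\sigma_n^2=\operatorname{var}T_n$.*

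PROOF. Since $g_f$ is an increasing Lipschitz function of $f/f_0$, (b) and (4.1) give (A1) with $\delta_n$ a large multiple of $n^{-1/(2+p)}$. Conditions (A2) and (A3) follow from (a). We check the hypothesis of Lemma 4.1, first for $\mathscr F^0=\{f_0\}$.

Fix $R\ge1$. Choose separated densities $f_1,\dots,f_N$ in $\mathscr F(R\delta_n)$ according to (c), with $\log N\asymp R^{-p}D$. Put $b_i=f_i/f_0-1$. By (a), $|b_i|\le\varepsilon_n$ for some $\varepsilon_n\to0$. Thus, with constants free of $R$,

$$P_0b_i=0,\qquad nP_0b_i^2\le CR^2D,\qquad nP_0(b_i-b_l)^2\ge cR^2D\quad(i\ne l).$$

By Bernstein's inequality, each of these inequalities remains true for $P_n$, with $2C$ and $c/2$ as constants, except with probability at most $\exp(-c'D/\varepsilon_n^2)$. So they all hold simultaneously with probability at least $1-e^{-D}$. In particular, $E\max_i\sum_jb_i^2(X_j)=O(D)$.

Let $e_1,\dots,e_n$ be independent random signs. The minoration for Bernoulli processes [Talagrand (2021), Section 6.4] states the following. If $N$ vectors $x_i$ have mutual Euclidean distances at least $a$, and coordinates bounded by $\varepsilon$, then

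$$E\max_i\sum_je_jx_{ij}\ge c\min\big(a\sqrt{\log N},\,a^2/\varepsilon\big).$$

Applying this conditionally on the observations, we find

$$E\max_i\sum_je_jb_i(X_j)\ge cR^{1-p/2}D.$$

We remove the signs by Lindeberg's method, as in Chatterjee (2006). The function $F(x)=\log\sum_ie^{x_i}$ lies between $\max x_i$ and $\max x_i+\log N$. Let $q_i=e^{x_i-F(x)}$. If $\max|v_i|\le1$, then $F(x+v)-F(x)=\log\sum q_ie^{v_i}$ differs from its second-order Taylor polynomial by at most $C\sum q_i|v_i|^3$. The vectors $(b_i(X_j))_i$ and $(e_jb_i(X_j))_i$ have the same mean and covariance. Exchanging them for $j=1,\dots,n$ in turn therefore changes the expectation of $F$ by at most $Cn\max_iP_0|b_i|^3=o(D)$. Hence

$$E\max_i\sum_jb_i(X_j)\ge(cR^{1-p/2}-C)D.$$

As $R$ is arbitrary, Lemma 4.1 applies with the maximizing $b_i$, and $E\sum(u_j^1)^2\ge cD$.

If $\mathscr F^0$ satisfies (b) with exponent $p'\in(0,p)$, apply Theorem 3.1(i) and (ii) to $\mathscr F^0$ with its own rate. Together with Lemma 2.1(iii) and (a), this gives $E\sum(u_j^0)^2=O(n^{p'/(2+p')})=o(D)$. So again $V\ge cD$. Theorem 3.1(iii) completes the proof. □

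EXAMPLE 4.3. Let $\mathscr F$ be the class of continuous densities on $[0,1]^d$ whose norm in the Sobolev space $W_2^m$ is at most $B$, where $m>d/2$ is an integer. Suppose that $f_0$ is positive and has norm less than $B$. The class is compact for the sup-norm, with entropy at most $Cs^{-d/m}$ [Birman and Solomjak (1967)]. This gives (a), and (b) with $p=d/m$.

For (c), let $\kappa\ne0$ be a smooth function supported inside the unit cube, with integral zero. For small $c$, the functions

$$f_0(x)+ck^{-m}\sum_{i\in\{0,\dots,k-1\}^d}\pm\,\kappa(kx-i)$$

belong to $\mathscr F(Ck^{-m})$. There are $\exp(c'k^d)$ sign patterns that differ pairwise in a quarter of their positions, which proves (c). So $\Lambda_n$ is asymptotically normal, with mean and variance of order $n^{d/(2m+d)}$.

EXAMPLE 4.4. Consider the convolution model

$$f_\theta(x)=\tfrac12\int e^{-|x-y|}\,\theta(dy),$$

where $\theta$ is an arbitrary distribution on $[0,1]$. Suppose that $\theta_0$ dominates a positive multiple of Lebesgue measure on some interval.

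On $[0,1]$, the densities are uniformly Lipschitz and bounded away from zero. The ratio $f_\theta/f_0$ is constant on each of the two remaining half-lines. This gives (a). Since $f_\theta''=f_\theta-\theta$, the function $x^2/4-f_\theta(x)$ is convex. Uniformly bounded, uniformly Lipschitz convex functions on $[0,1]$ have sup-norm entropy at most $Cs^{-1/2}$ [Bronshtein (1976)], so (b) holds with $p=1/2$.

For (c), take $w(x)=ck^{-2}\sum\pm\kappa(kx-i)$, with the bumps placed in the interval mentioned above. Then $f_0+w$ has mixing distribution $\theta_0+(w-w'')\,dx$. We conclude that $\Lambda_n$ is asymptotically normal, with mean and variance of order $n^{1/5}$.

**5. Interval censoring with two inspection times.** Let $Y$ have a continuous distribution function $\theta_0$, and let the inspection times $U_1<U_2$ be independent of $Y$. One observes $U_1$ and $U_2$, and which of the three cells they determine contains $Y$. The distribution function of $Y$ is unrestricted. We assume that

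$$(\theta_0(U_1),\theta_0(U_2))\text{ has a density bounded away from 0 and }\infty\text{ on }\{0<a<b<1\}.\tag{5.1}$$

Thus the two inspections may be arbitrarily close. The Hellinger rate $n^{-1/3}(\log n)^{1/6}$ was conjectured for this model in Example 4.8(b) of van de Geer (1993). For proofs of this upper bound, see Geskus and Groeneboom (1999) and van de Geer (2000).

We consider two testing problems. In the *one-sample problem*, $\mathscr F^0=\{f_0\}$. In the *two-sample problem*, each subject has a label 1 or 2, with fixed positive probabilities $\pi$ and $1-\pi$, independently of the inspection times. The class $\mathscr F$ allows a separate distribution function for each label, and $\mathscr F^0$ requires the two to be equal.

THEOREM 5.1. *Assume* (5.1). *In both problems, under the null hypothesis,*

$$\frac{T_n-ET_n}{\sqrt{\operatorname{var}T_n}}\to_{\rm Law}N(0,1),\qquad ET_n\asymp\operatorname{var}T_n\asymp(n\log n)^{1/3}.$$

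After a change of time, $\theta_0(t)=t$. We let $\theta$ range over all nondecreasing functions on $[0,1]$ with $\theta(0)=0$ and $\theta(1)=1$; this does not alter the maxima. If $A=(a,b]$ is the observed cell, then

$$f_\theta/f_0=\theta(A)/|A|,\qquad\theta(A)=\theta(b)-\theta(a).$$

We call $(U_1,U_2]$ the *inner* cell, and the other two *outer* cells. Under $P_0$, the inner cell $(a,b]$ is observed with density of order $b-a$, and the outer cell $(0,t]$ with density at most $Ct$. Right outer cells are treated by symmetry.

Let $\delta=\delta_n=K_0n^{-1/3}(\log n)^{1/6}$, with $K_0$ a constant, and write $\rho(t)=\theta(t)-t$. For $f_\theta\in\mathscr F(\delta)$, we have

$$|\rho(t)|\le C\big(\delta^{2/3}\min(t,1-t)^{1/3}+\delta\big).\tag{5.2}$$

To see this, let $t\le1/2$ and $|\rho(t)|=w>0$. By monotonicity, $|\sqrt{\theta(s)}-\sqrt s|\ge cw/\sqrt{t+w}$ on an interval of length $w/4$ adjacent to $t$ and contained in $[0,3/4]$. The left outer cells alone thus give $w^3\le C\delta^2(t+w)$.

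Fix $0<\varepsilon<1$. We call an interval $I\subset[0,1]$ *irregular* for $\theta$ if $|\theta(I)-|I||>\varepsilon|I|$. Let $A_j$ be the $j$th observed cell.

LEMMA 5.2. *In the one-sample model,*

$$E\sup_{f_\theta\in\mathscr F(\delta)}\ \sum_{j:\,A_j\text{ inner and irregular}}\max\Big(1,\log_+^2\frac{\theta(A_j)}{|A_j|}\Big)\le Cn^{1/3},$$

*where $C$ may depend on $\varepsilon$ and $K_0$.*

PROOF. Fix $f_\theta\in\mathscr F(\delta)$. By (5.2), irregular intervals have length at most $C\delta^{2/3}$. Write $3I$ for the concentric triple of $I$. We first show that irregular intervals $I_i$ with disjoint triples satisfy

$$\sum_i|I_i|^3\le C\delta^2/\log n.\tag{5.3}$$

By symmetry, we may consider only intervals $I=(a,b]$ with $a\le1/2$. If $a<|I|$, then (5.2) forces $I\subset[0,C\delta]$. Such intervals contribute at most $C\delta^3$. For all others, $3I\subset[0,3/4]$.

If $b-a\ge\sqrt\delta$, then $\theta((a,b])\le2(b-a)$ by (5.2). The inner cells therefore give

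$$\iint_{b-a\ge\sqrt\delta}\frac{(\rho(b)-\rho(a))^2}{b-a}\,da\,db\le C\delta^2.$$

There are at least $c\log n$ dyadic numbers $l$ in $[\sqrt\delta,1/8]$. For one of them, the region $l\le b-a\le2l$ contributes at most $C\delta^2/\log n$. On $[0,3/4]$, define

$$\bar\rho(t)=\frac1l\int_{t+l}^{t+2l}\rho,\qquad\zeta=\rho-\bar\rho.$$

Then $\int\zeta^2\le C\delta^2/\log n$. The Lipschitz constant of $\bar\rho$ is at most $C\delta^{1/6}\le\varepsilon/2$. Hence $\zeta(t)+2t$ is nondecreasing, and $|\zeta|\ge\varepsilon|I|/4$ at one of the endpoints of an irregular $I$. So $|\zeta|\ge\varepsilon|I|/8$ on an adjacent interval of length $\varepsilon|I|/16$. Thus $\int_{3I}\zeta^2\ge c|I|^3$, and (5.3) follows.

Next, enclose each observed irregular inner cell $A$ in an irregular interval $A^*$ with $\theta(A)\le4|A^*|$. We can take $A^*=A$ if $\theta(A)\le4|A|$, and an interval of length $\theta(A)/4$ otherwise. Go through the $A^*$ in order of decreasing length, keeping those whose triples are disjoint from the triples already kept. This yields intervals $I_i$ satisfying (5.3), such that each $A$ has $A\subset9I_i$ and $\theta(A)\le4|I_i|$ for some $i$.

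Let $\mathscr Q$ be the family of intervals $[(i-1)2^{-m},(i+1)2^{-m}]$ with $0\le i\le2^m$ and $1\le2^m\le n^{1/3}$. It has at most $Cn^{1/3}$ members. Each $9I_i\cap[0,1]$ lies in some $Q\in\mathscr Q$ with $|I_i|\le|Q|\le C(|I_i|+n^{-1/3})$. The distinct intervals so obtained form a family $\mathscr Q'$, and (5.3) gives

$$n\sum_{Q\in\mathscr Q'}|Q|^3\le Cn^{1/3}.$$

The sum in the lemma is at most $\sum_{Q\in\mathscr Q'}W(Q)$, where

$$W(Q)=\sum_{j:\,A_j\text{ inner},\ A_j\subset Q}\log^2(4|Q|/|A_j|)$$

does not depend on $\theta$. The mean and variance of $W(Q)$ are at most $C_0n|Q|^3$. From $(x-v)_+\le x^2/(4v)$, we get $E(W(Q)-2C_0n|Q|^3)_+\le1/4$. The lemma now follows from

$$\sum_{Q\in\mathscr Q'}W(Q)\le Cn^{1/3}+\sum_{Q\in\mathscr Q}\big(W(Q)-2C_0n|Q|^3\big)_+.\qquad\square$$

PROOF OF THEOREM 5.1. Here $D\asymp(n\log n)^{1/3}$. We verify (A1)–(A3) for one sample. For two samples, the squared Hellinger distance is a weighted average of those for the two labels, so the same estimates apply to each label separately.

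*Condition* (A1). Monotone functions with values in $[0,1]$ have $s$-entropy with bracketing at most $C/s$ in $L_2[0,1]$ [van de Geer (1993), Lemma 2.2]. On left outer cells, $g_f$ is an increasing Lipschitz function of $\sqrt{\theta(t)/t}$. Bracketing $\sqrt\theta$, we see that the restrictions of the $g_f$ to outer cells have entropy at most $C/s$.

On inner cells, consider a bracket for $\theta$ of width $w\le1$, with $\int w^2\le s^2$. It gives a bracket for $g_f$ of width at most $2\min\{1,(w(a)+w(b))/(b-a)\}$. By Jensen's inequality, its squared $L_2(P_0)$-norm is at most

$$C\int w^2\log(e/w)\le Cs^2\log(e/s).$$

Altogether, $\mathscr H^B(s,\{g_f\})\le Cs^{-1}\sqrt{\log(e/s)}$ for $s\le1$. By (4.1), (A1) holds if $K_0$ is large. We fix such a $K_0$.

*Conditions* (A2) *and* (A3). On inner cells, $|\chi_\varepsilon(g_f)|$ is bounded by the indicator that the cell is irregular. The supremum of the $P_0$-integral of this indicator is at most the expected supremum of its $P_n$-integral. A cell with $\ell_f>M\ge1$ is irregular too. So by Lemma 5.2, the inner cells contribute $O(n^{-2/3})=o(\delta^2)$ to both conditions.

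On outer cells, the entropy bound $C/s$ also holds for $\chi_\varepsilon(g_f)$. By (4.1), their contribution to (A2) is at most $C(\sqrt{\delta/n}+1/(n\delta))=o(\delta^2)$. By (5.2), $\theta(t)/t\le C(1+\delta/t)$. For large $M$, their contribution to (A3) is therefore at most

$$C\delta^{-2}\int_0^{C\delta e^{-M}}t\log^2\big(C(1+\delta/t)\big)\,dt\le CM^2e^{-2M}.$$

*Nondegeneracy.* Let $0<\eta\le1$ and $k=\lceil\eta D\rceil$. Divide $[1/4,3/4]$ into $k$ equal intervals, and let $w_i$ be the tent function with slopes $\pm1$ on the $i$th of them. Define

$$b_i=e\,w_i(A)/|A|,$$

where $w_i(A)$ is the increment of $w_i$ over $A$. Here $e=1$ for one sample, and $e=\mathbf 1\{\text{label}=1\}-\pi$ for two samples. For every choice of signs, $b=\sum\pm b_i$ satisfies $|b|\le1$ and $f_0(1+b)\in\mathscr F$. At most two of the $b_i$ are nonzero at any observation, and $P_0b_i=0$.

Inner cells of length at least $1/k$ contribute the order $k^{-3}\log k$ to $P_0b_i^2$, and all other cells contribute $O(k^{-3})$. So $s_i^2=nP_0b_i^2\asymp\eta^{-3}$, with constants free of $\eta$. Take $\eta$ so small that $s_i\ge1$. The fourth moment of $\sum_jb_i(X_j)$ is then at most $4s_i^4$, and Hölder's inequality gives $E|\sum_jb_i(X_j)|\ge s_i/2$. Giving $b_i$ the sign of this sum, we find

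$$E\sum_jb(X_j)\ge c\eta^{-1/2}D,\qquad E\sum_jb^2(X_j)\le2\sum_is_i^2=O(D).$$

For one sample, $u_j^0=0$. For two samples, the labels are independent of the cells and of the $u_j^0$, and $e$ has mean zero. Hence

$$E\Big|\sum_jb(X_j)\psi(u_j^0)\Big|\le\sum_i\Big(E\sum_jb_i^2(X_j)\psi^2(u_j^0)\Big)^{1/2}\le\Big(8k\,E\sum_j(u_j^0)^2\Big)^{1/2}\le CD,$$

with $C$ free of $\eta$. Since $\eta$ can be arbitrarily small, Lemma 4.1 applies in both problems.

Finally, $\Lambda_n(\mathscr F)\le\sum\log(1/|A_j|)$ has fourth moment $O(n^4)$. The theorem now follows from Theorem 3.1(iii). □

## REFERENCES

BIRMAN, M. Š. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

BOUCHERON, S. and MASSART, P. (2011). A high-dimensional Wilks phenomenon. *Probab. Theory Related Fields* **150** 405–433.

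BRONSHTEIN, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.

CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

CHATTERJEE, S. (2008). A new method of normal approximation. *Ann. Probab.* **36** 1584–1610.

CHATTERJEE, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

DUROT, C. (2007). On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35** 1080–1104.

FAN, J., ZHANG, C. and ZHANG, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29** 153–193.

GESKUS, R. and GROENEBOOM, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. *Ann. Statist.* **27** 627–674.

GOLDSTEIN, L., NOURDIN, I. and PECCATI, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.* **27** 1–47.

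GROENEBOOM, P. (2012). Likelihood ratio type two-sample tests for current status data. *Scand. J. Statist.* **39** 645–662.

GROENEBOOM, P. and PYKE, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11** 328–345.

HAN, Q., SEN, B. and SHEN, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Ann. Statist.* **50** 376–406.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

LIU, X. and SHAO, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* **31** 807–832.

LOPUHAÄ, H. P. and MUSTA, E. (2019). A central limit theorem for the Hellinger loss of Grenander-type estimators. *Statist. Neerlandica* **73** 180–196.

PFANZAGL, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19** 137–158.

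TALAGRAND, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, Cham.

VAN DE GEER, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21** 14–44.

VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation.* Cambridge Univ. Press.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WILKS, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Ann. Math. Statist.* **9** 60–62.

ZHANG, Y. and VOLGUSHEV, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
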